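\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,xspace,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ws}{w^\star}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\localize}{\textsc{Localize}\xspace}
\newcommand{\denoise}{\textsc{Denoise}\xspace}
\newcommand{\reweight}{\textsc{Reweight}\xspace}
\newcommand{\sing}{\mathsf{single}}
\newcommand{\rep}{\mathsf{repeat}}
\newcommand{\fail}{\mathsf{fail}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
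\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{Efficient Active Learning of Noisy Halfspaces:\\ Minimax Excess Error, Its Computational Limit, and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ZL21} asked whether a polynomial-time active learner for $d$-dimensional homogeneous halfspaces can reach excess error $\epsilon$ under Tsybakov noise with $\tO(d(\frac1\epsilon)^{2-2\alpha})$ labels, as inefficient learners do. We show that for well-behaved unlabeled distributions the answer depends on the labeling oracle. If an example can be labeled repeatedly, this rate is achievable for every $\alpha$, with no knowledge of the noise. If each example carries a single label, it is not achievable under the learning with errors assumption: the optimal exponent is then $\frac{2-2\alpha}{\alpha}$, even for geometric Tsybakov noise. For $\eta$-Massart noise and single labels, we extend the $\tO(\frac{d}{(1-2\eta)^2})$ bound to heavy-tailed distributions with unbounded densities, and reduce its dependence on the distribution's parameters from polynomial to logarithmic.
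\end{abstract}

\section{Introduction}

Labels are often the scarce resource in classification, and an active learner saves on them by choosing which examples to have labeled. For halfspaces, the statistically possible savings are well understood \citep{BL13,H14,WS16}. The algorithms that realize them under label noise minimize the 0-1 loss, which is intractable in general. Work on efficient algorithms has therefore concentrated on noise models in which a halfspace is the Bayes classifier.

\begin{definition}[Noise conditions]
Let $D$ be a distribution on $\RR^d\times\{\pm1\}$ and $\ws$ a unit vector such that $\eta(x):=\PP(y\ne\sign\ip{\ws}{x}\mid x)\le\frac12$ everywhere. Let $\eta<\frac12$, $\alpha\in(0,1)$ and $A,B>0$. Then $D$ has
\begin{enumerate}
\item \emph{$\eta$-Massart noise} if $\eta(x)\le\eta$ for all $x$;
\item \emph{$(A,\alpha)$-Tsybakov noise} if $\PP(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for all $t\in[0,\frac12)$;
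\item \emph{$(B,\alpha)$-geometric Tsybakov noise} if $\frac12-\eta(x)\ge\min(\frac12,B|\ip{\ws}{x}|^{\frac{1-\alpha}{\alpha}})$ for all $x$.
\end{enumerate}
\end{definition}

For well-behaved unlabeled distributions (Definition~\ref{def:wb}), the main theorem of \citet{ZL21} gives an efficient learner for each of these conditions. Its label complexities are, respectively, $\tO(\frac d{(1-2\eta)^2})$, $\tO(d(\frac1\epsilon)^{\frac{2-2\alpha}{2\alpha-1}})$ for $\alpha>\frac12$, and $\tO(d(\frac1\epsilon)^{\frac{2-2\alpha}{\alpha}})$. For Tsybakov noise, \citet{LZ24} later obtained $\tO(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ for $\alpha>\frac13$. These results leave open three questions raised by \citet{ZL21}:
\begin{enumerate}
\item Can an efficient learner match the $\tO(d(\frac1\epsilon)^{2-2\alpha})$ label complexity of inefficient ones, under Tsybakov noise or at least its geometric version?
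\item Can it work without being told the noise condition and its parameters?
\item Do the guarantees extend to heavy-tailed distributions, such as $s$-concave ones?
\end{enumerate}

\paragraph{Our results.} The oracle of \citet{ZL21} answers a query $x$ with a draw from $D_{Y\mid X=x}$. This can be read as allowing several independent labels for one example, or only one; their algorithm uses only one. We settle the first two questions under both readings, and the third for Massart noise.
\begin{enumerate}
\item With repeated labels, $\tO(d(\frac1\epsilon)^{2-2\alpha})$ queries and polynomial time suffice for every $\alpha\in(0,1)$ (Theorem~\ref{thm:main}). The algorithm takes no noise parameter and decides by itself when to stop.
\item With single labels, no polynomial-time learner has label complexity $\poly(d)(\frac1\epsilon)^{a}$ with $a<\frac{2-2\alpha}\alpha$, assuming that learning with errors (LWE) is hard (Theorem~\ref{thm:hard}). This holds for improper learners and geometric noise. The single-label mode of our noise-adaptive algorithm shows that the exponent is tight.
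\item With single labels and Massart noise, $O(\frac{d}{(1-2\eta)^2}\ln\frac{d}{(1-2\eta)\theta}\ln\frac1\delta)$ queries locate $\ws$ to distance $\theta$, with an absolute constant (Theorem~\ref{thm:massart}). The distribution only has to give mass to thin wedges, and the amount of mass does not enter the label bound.
\end{enumerate}

\paragraph{Techniques.} Like \citet{ZSA20} and \citet{ZL21}, we use an online learner's regret bound to show that its iterates approach $\ws$. They query in a very narrow band, so that the learner's own gain is small. We run matrix exponential weights \citep{TRW05,AK07} and add a quadratic term that makes this gain exactly zero. The resulting bound on the distance to $\ws$ is valid at every noise level, which gives a stopping rule. Repeated labels are then needed only near the current boundary.

For the lower bound, we hide a cryptographically hard problem in a thin slab. The other labels in the slab have just enough bias to satisfy the noise condition. A learner with few queries cannot tell them from coin flips, so it has to solve the hard problem.

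For Massart noise, we keep a log-concave density over halfspaces and scale each update by the standard deviation of the queried margin under this density. Every query then makes the same progress, however the examples are distributed.

\section{Related work}

\paragraph{Statistical rates.} Margin-based active learning \citep{BBZ07,BL13} uses $\tO(d(\frac1\epsilon)^{2-2\alpha})$ labels under isotropic log-concave distributions. \citet{WS16} give a lower bound with the same exponent, and an inefficient algorithm that adapts to the noise given a label budget. Removing noise by repeated queries goes back at least to \citet{K06}. Spending different effort at different noise levels, as our procedure \denoise does, is an idea of \citet{HY15}.

\paragraph{Efficient learning with Massart noise.} Efficient active learners are due to \citet{ABHU15}, \citet{YZ17}, \citet{ZSA20} and \citet{ZL21}. All assume light tails and two-sided density bounds. \citet{BZ17} treat $s$-concave distributions in the noiseless and adversarial settings. Our procedure \reweight uses the leaky ReLU loss, which \citet{DGT19} applied to Massart noise. Querying at the centroid of a log-concave density is inspired by the cutting-plane method of \citet{BV04} and the contextual search algorithm of \citet{PPS22}.

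\paragraph{Efficient learning with Tsybakov noise.} Besides the two active learners above, \citet{DKKTZ20} give a passive learner with $(\frac d\epsilon)^{O(1/\alpha)}$ examples. They use the fact that $y\ip{\ws}{x}$ has nonnegative mean under every nonnegative reweighting of $x$, and they exploit degree-two moments. Our quadratic gain is such a reweighting.

\paragraph{Computational hardness.} \citet{DKMR22} show that distribution-free learning with Massart noise is hard under subexponential LWE. We borrow their ideas of mixing periods and lifting a polynomial to a halfspace. We need only inverse-polynomial excess error, so degree two and polynomial hardness suffice. What we add is the embedding into a well-behaved distribution and the resulting bound on adaptive label queries.

\section{Preliminaries}

Let $d\ge2$ and $\epsilon,\delta\in(0,\frac12]$. Write $h_w(x)=\sign\ip wx$ and $g(x)=1-2\eta(x)$, so that $\EE[y\mid x]=g(x)h_{\ws}(x)$. The \emph{excess error} of a classifier $h$ is
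\[
\err(h)-\err(h_{\ws})=\EE[g(x)\mathbf 1\{h(x)\ne h_{\ws}(x)\}].
\]
The learner draws examples from the marginal $D_X$ and may query only examples that it has drawn. In the \emph{single-label model} it queries each at most once. In the \emph{repeated-label model} it may query an example again, for an independent label, and every query is counted. Draws conditioned on a region use rejection sampling. Our algorithms use real arithmetic and eigendecompositions.

Let $\hat w=w/\|w\|$, with $\hat 0=e_1$, and $\|x\|_S=\sqrt{x^\top Sx}$. For unit vectors, $\dist(v,w)=\|vv^\top-ww^\top\|_{\mathrm{op}}$ is the sine of their angle. It satisfies the triangle inequality, and $\min_\pm\|\pm v-w\|\le\sqrt2\dist(v,w)$.

\begin{definition}[Well-behaved distributions; \citealp{DKKTZ20,ZL21}]\label{def:wb}
$D_X$ is $(2,L,R,U,\beta)$-well-behaved if each of its two-dimensional orthogonal projections has a density that is at most $U$ everywhere and at least $L$ on the centered disc of radius $R$, and $\PP(|\ip wx|\ge t)\le e^{1-t/\beta}$ for all unit $w$ and all $t>0$.
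\end{definition}

By rescaling $x$ and weakening the bounds, we take $\beta=1$ and $L,R\le1\le U$ in the upper bounds. The notation $\tO$ hides constants depending on $L,R,U,\alpha$, and factors polylogarithmic in $d$, $\frac1\epsilon$, $\frac1\delta$ and its own argument. We put $\nu=\frac{1-\alpha}{\alpha}$, and describe the noise by the quantile function
\[
\Gamma(p)=\max\{t\in[0,1]:\PP(g(x)<t)\le p\}.
\]

\section{Algorithms}

Algorithm~\ref{alg:main} keeps a vector $w$, a radius $r$ with $\|w-\ws\|\le r$, and a budget $T$. Each call of \localize either halves the radius or fails, in which case the budget doubles. In mode $\sing$, the loop runs until $r\le r_\epsilon=\tilde\Theta(\epsilon)$. In mode $\rep$, it stops once $T\ge d(r/\epsilon)^2$, which is roughly the cost of finishing with \denoise. Appendix~\ref{app:params} sets all parameters. Among them, $K$ is a logarithmic factor.

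\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\epsilon$, $\delta$, and a mode, $\sing$ or $\rep$.
\STATE Let $\bar r(T)=r_\epsilon$ in mode $\sing$, and $\bar r(T)=\epsilon\sqrt{T/d}$ in mode $\rep$.
\STATE $w\gets0$, $r\gets1$, $T\gets d$.
\WHILE{$r>\bar r(T)$}
\STATE $v\gets\localize(w,r,T)$.
\STATE If $v=\fail$, set $T\gets2T$. Otherwise set $w\gets v$ and $r\gets r/2$.
\ENDWHILE
\RETURN $w$ in mode $\sing$, and $\denoise(w,r,T)$ in mode $\rep$.
\end{algorithmic}
\end{algorithm}

\subsection{Procedure \localize and its guarantees}

Write $\ws=w_0+ru$ with $\|u\|\le1$. \localize (Algorithm~\ref{alg:loc}) keeps a matrix $W$, indexed by $0,\dots,d$, which encodes a mean $m$ and a covariance $\Sigma$ for the unknown $u$. If $\Sigma$ is small orthogonally to the current estimate $v$, the procedure records $v$. Otherwise it queries an example near the boundary of $v$ on which the variance is large.

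\begin{algorithm}[ht]
\caption{$\localize(w_0,r,T)$}\label{alg:loc}
\begin{algorithmic}[1]
\STATE $M\gets0\in\RR^{(d+1)\times(d+1)}$.
\WHILE{fewer than $N$ vectors are recorded}
\STATE If $T$ labels have been queried, return $\fail$.
\STATE $W\gets e^M/\tr e^M$. Define $m,\Sigma$ by $W=W_{00}\left(\begin{smallmatrix}1&m^\top\\ m&mm^\top+\Sigma\end{smallmatrix}\right)$.
\STATE Let $v$ be the normalization of $\bar w=w_0+rm$, and let $\Pi=I-vv^\top$.
\IF{$W_{00}<\frac18$}
\STATE (a) $F\gets e_0e_0^\top$.
\ELSIF{$\tr(\Pi\Sigma)\le\tau$}
\STATE (b) Record $v$. Set $F\gets\frac18E^\top\Pi E$, where $E=[\,-m\ \ I\,]\in\RR^{d\times(d+1)}$.
\ELSE
\STATE (c) Draw $x$ conditioned on $Q=\{x:|\ip vx|\le b,\ x^\top\Sigma x\ge s\}$, and query its label $y$.
\STATE $\tilde x\gets(\ip{w_0}{x}/r,\,x)$, \ $a\gets\dfrac{e_0^\top W\tilde x}{\tilde x^\top W\tilde x}$, \ $F\gets\lambda y\big(\tfrac12(e_0\tilde x^\top+\tilde xe_0^\top)-a\tilde x\tilde x^\top\big)$.
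\ENDIF
\STATE $M\gets M+F$.
\ENDWHILE
\STATE Let $v$ be a unit top eigenvector of $\sum_jv_jv_j^\top$, where $v_1,\dots,v_N$ are the recorded vectors.
\STATE Label $T$ fresh examples, and set $Z\gets\sum_iy_ih_v(x_i)\mathbf 1\{|\ip v{x_i}|\ge R/2\}$.
\RETURN $\sign(Z)\,v$ if $|Z|>2\sqrt{TK}$, and $\fail$ otherwise.
\end{algorithmic}
\end{algorithm}

The coefficient $a$ makes the learner's gain $\tr(WF)$ zero for either label. The gain of the target is proportional to $yz(1-az)$, where $z=\ip{\ws}{x}/r$. On $Q$ we have $|az|\le\frac12$ with overwhelming probability, and then this gain has nonnegative mean at any noise level. The noise therefore affects only how soon the procedure succeeds.

\begin{lemma}\label{lem:loc}
Let $D_X$ be well-behaved, $\|w_0\|\le1$, $\|w_0-\ws\|\le r$, $r_\epsilon\le r\le1$ and $T\ge d$. With probability $1-\frac{\delta r}{4T}$, \localize makes at most $2T$ single-label queries, runs in time $\poly(T,K,\frac1r)$, and satisfies the following.
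\begin{enumerate}
\item Any vector that it returns is a unit vector within distance $r/2$ of $\ws$.
\item It returns $\fail$ only if $T\cdot\Gamma(c_1r/K^4)^2\le C_1dK^{14}$, where $c_1,C_1>0$ depend only on $L,R,U$.
\end{enumerate}
\end{lemma}

\subsection{Procedure \denoise and its guarantees}

Outside the band $\mathcal S=\{x:|\ip wx|\le Kr\}$, the vector $w$ almost always predicts the Bayes label. Inside it, a noisy example is expensive to label, but also contributes little to the excess error. $\denoise(w,r,T)$ balances the two effects. For each level $\gamma_j=2^{-j}$, $j=1,\dots,J$, it draws $n_j$ examples, where $n_j$ is roughly $d\gamma_j/\epsilon$, and treats them as follows.
\begin{enumerate}
\item An example outside $\mathcal S$ is kept with label $h_w(x)$.
\item An example in $\mathcal S$ is queried $\lceil8K/\gamma_j^2\rceil$ times. If the average label has absolute value at least $\gamma_j/2$, the example is kept and labeled with the sign of the average.
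\end{enumerate}
It then runs the Perceptron algorithm and returns a halfspace consistent with all kept examples.

\begin{lemma}\label{lem:den}
Let $D_X$ be well-behaved, $\|w-\ws\|\le r$ and $\frac\epsilon2\le r\le\min(1,\epsilon\sqrt{T/d})$, where either $\|w\|=1$ or $r=1$. With probability $1-\frac\delta2$, \denoise makes $\tO(T)$ queries, runs in time $\poly(T,\frac1\epsilon,\frac1\delta)$, and returns a halfspace with excess error at most $\epsilon$.
\end{lemma}

\subsection{Procedure \reweight and its guarantees}

This procedure handles $\eta$-Massart noise without Definition~\ref{def:wb}. Let $\gamma=1-2\eta$, let $\theta\in(0,\frac12]$ be the target distance, and let $H=\Theta(d\ln\frac d{\gamma\theta})$ and $\phi=\Theta(\gamma\theta/H)$, with absolute constants. For orthonormal $w,v$, define the wedge
\[
V(w,v)=\{x\ne0:\ |\ip wx|\le\phi|\ip vx|,\ \ |\ip vx|\ge\theta\|x\|\},
\qquad\text{and let}\quad p_\theta=\inf_{w,v}\PP(x\in V(w,v)).
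\]
Call $(c,S)$ an \emph{accurate estimate} of a density $\pi$ with mean $c_\pi$ if
\[
\|c\|\le2,\qquad \tfrac12S\preceq\Cov_\pi\preceq S,\qquad |\ip{c-c_\pi}{x}|\le\lambda_0\|x\|_S\ \text{ for all }x.
\]
The function $f$ in Algorithm~\ref{alg:rew} is concave, so such estimates can be computed by sampling (Lemma~\ref{lem:lc}).

\begin{algorithm}[ht]
\caption{$\reweight(\eta,\theta)$}\label{alg:rew}
\begin{algorithmic}[1]
\STATE $f\gets0$.
\FOR{$t=1,\dots,T_0$}
\STATE Let $\pi\propto e^f$ on $\{\|w\|\le2\}$. Compute $(c,S)$, accurate with probability $1-\frac1{10T_0}$.
\STATE Let $v$ maximize $\|v\|_S$ over unit vectors orthogonal to $\hat c$. If $\|v\|_S\le\sigma$, return $\hat c$.
\STATE Draw $x$ conditioned on $V(\hat c,v)$, and query its label $y$.
\STATE $f(w)\gets f(w)+\lambda_0\,(y\ip wx-\gamma|\ip wx|)/\|x\|_S$.
\ENDFOR
\RETURN $e_1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rew}
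Suppose $D$ has $\eta$-Massart noise and $p_\theta>0$. \reweight makes at most $T_0=O(H/\gamma^2)$ single-label queries. With probability $\frac45$, its output $w$ satisfies $\dist(w,\ws)\le\theta/7$.
\end{lemma}

\section{Performance guarantees}

\begin{theorem}\label{thm:main}
Suppose $D_X$ is well-behaved and $\eta(x)\le\frac12$ everywhere. With probability $1-\delta$, any halfspace returned by Algorithm~\ref{alg:main} has excess error at most $\epsilon$, and the algorithm returns within the following number of label queries.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Noise condition & Mode $\rep$ & Mode $\sing$\\\hline
$\eta$-Massart & $\tO(\frac d{(1-2\eta)^2})$ & $\tO(\frac d{(1-2\eta)^2})$\\
$(A,\alpha)$-Tsybakov & $\tO(d+d(\frac A\epsilon)^{2-2\alpha})$ & $\tO(d+d(\frac A\epsilon)^{\frac{2-2\alpha}\alpha})$\\
$(B,\alpha)$-geometric Tsybakov & $\tO(d+\frac d{B^{2\alpha}}(\frac1\epsilon)^{2-2\alpha})$ & $\tO(d+\frac d{B^2}(\frac1\epsilon)^{\frac{2-2\alpha}\alpha})$\\
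no further condition & $\tO(d/\epsilon^2)$ & no bound claimed
\end{tabular}
\end{center}
The running time and the number of unlabeled examples are polynomial in the label bound, $\frac1\epsilon$ and $\frac1\delta$.
\end{theorem}

Mode $\rep$ has the label complexity of the inefficient algorithm of \citet{BL13}. The next theorem shows that its use of repeated labels cannot be avoided.

\begin{assumption}[LWE with a binary secret]\label{as:lwe}
There are an efficiently computable modulus $q$ with $100n\le q\le\poly(n)$, and a distribution of integer errors $e$ with $|e|\le q/100$, for which the following holds. Let $\mathbf s$ be uniform in $\{0,1\}^n$. No randomized polynomial-time algorithm distinguishes, with advantage $\frac12$ for all large $n$, independent samples $(a,\ip a{\mathbf s}+e\bmod q)$ with $a$ uniform in $\ZZ_q^n$ from uniform samples of $\ZZ_q^n\times\ZZ_q$.
\end{assumption}

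This follows from the usual decisional LWE assumption \citep{R09} with polynomial modulus and inverse-polynomial noise rate \citep{BLPRS13,M18}.

\begin{theorem}\label{thm:hard}
There are absolute constants $L,R,U,\beta$ for which the following holds under Assumption~\ref{as:lwe}. Fix $\alpha\in(0,1)$, $C>0$ and $0<a_0<\frac{2-2\alpha}\alpha$. Consider the distributions with a $(2,L,R,U,\beta)$-well-behaved marginal that have both $(1,\alpha)$-Tsybakov and $(1,\alpha)$-geometric Tsybakov noise. No single-label learner with running time $\poly(d,\frac1\epsilon)$ and at most $d^C(\frac1\epsilon)^{a_0}$ queries outputs, for every such distribution and with probability $\frac23$, an efficiently evaluable classifier with excess error at most $\epsilon$.
\end{theorem}

The obstacle is computational. Well-behaved distributions have disagreement coefficient $\tO(\sqrt d)$, so inefficient single-label learners need only $\tO(d^{3/2}(\frac1\epsilon)^{2-2\alpha})$ queries \citep{H14}. Theorem~\ref{thm:hard} also shows that the exponent of \citet{ZL21} for geometric noise, which they attributed to their analysis, is optimal. So is their threshold $\alpha>2-\sqrt2$ for beating the passive exponent $2-\alpha$.

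Our last result strengthens the Massart case of their theorem.

\begin{theorem}\label{thm:massart}
Suppose $D$ has $\eta$-Massart noise, and $D_X$ is any distribution with $p_\theta>0$. Given only $\eta,\theta,\delta$, a single-label learner finds a unit vector $w$ with $\|w-\ws\|<\theta$ with probability $1-\delta$. It makes
\[
O\Big(\frac d{(1-2\eta)^2}\,\ln\frac d{(1-2\eta)\theta}\,\ln\frac1\delta\Big)
\]
queries, with an absolute constant, and its expected running time is $\poly(d,\frac1{1-2\eta},\frac1\theta,\frac1{p_\theta},\ln\frac1\delta)$.
\end{theorem}

\begin{corollary}\label{cor:core}
Suppose $D$ has $\eta$-Massart noise and $D_X=\mu+\mu'$ for nonnegative measures $\mu,\mu'$. Suppose that $\int\|x\|^2d\mu\le\Lambda^2$, and that every two-dimensional projection of $\mu$ has density at least $L$ on the centered disc of radius $R$. Let $\rho\in(0,1]$ satisfy $\PP(|\ip{\ws}x|<\rho\|x\|)\le\epsilon$, and put $\chi=\frac{d\Lambda^2}{(1-2\eta)\rho LR^4}$. Given $\eta$ and $\chi$, excess error $\epsilon$ is achievable with probability $1-\delta$ using $O(\frac d{(1-2\eta)^2}\ln\chi\ln\frac1\delta)$ single labels and expected time $\poly(\chi,\frac1{LR^2},\ln\frac1\delta)$.
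\end{corollary}

The part $\mu'$ may carry almost all the mass, and it is constrained only through $\rho$. The corollary covers multivariate Student distributions and, by the density bounds of \citet{BZ17}, isotropic $s$-concave distributions with $s\ge-\frac1{2d+3}$. For well-behaved distributions it gives
\begin{equation}\label{eq:wb}
O\Big(\frac d{(1-2\eta)^2}\,\ln\frac{dU}{LR(1-2\eta)\epsilon}\,\ln\frac1\delta\Big)
\end{equation}
labels, whereas the bound of \citet[Appendix A]{ZL21} has a factor $(\frac U{LR^2})^2$.

\section{Conclusions and open problems}

Under LWE, polynomial-time active learning with Tsybakov noise reaches the exponent $2-2\alpha$ with repeated labels and only $\frac{2-2\alpha}\alpha$ without them. Neither exponent requires knowing the noise. Our hard marginals are well-behaved but not log-concave, and Theorem~\ref{thm:hard} makes no claim about the Gaussian. It is open whether Theorem~\ref{thm:massart} can be made adaptive to $\eta$, or extended to Tsybakov noise with linear dependence on $d$. We have not optimized running times or the logarithmic factors in Theorem~\ref{thm:main}.

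\appendix

\section{Precise settings of parameters}\label{app:params}

Symbols introduced in the later appendices are local to them. For the main algorithm, let
\[
r_\epsilon=\frac{\epsilon}{8U\ln^2(4e/\epsilon)},\qquad K=C_0\ln\frac{dTU}{LR\epsilon\delta},
\]
where $C_0$ is a large absolute constant. For any fixed polynomial in $K,d,T,U,\frac1L,\frac1R,\frac1\epsilon,\frac1\delta$, a large enough $C_0$ makes $e^K$ exceed it. We refer to this as \emph{the choice of $K$}.
\begin{enumerate}
\item \localize uses
\[
\tau=\Big(\frac R{40K}\Big)^2,\quad N=\Big\lceil\frac K\tau\Big\rceil,\quad s=\frac{R^2\tau}{64K},\quad b=\frac{rs}{40K},\quad\lambda=\frac1{10K\sqrt{dT}}.
\]
\item \denoise uses
\[
\bar p=5UK^2r,\quad J=\Big\lceil\log_2\frac{2\bar p}\epsilon\Big\rceil,\quad\epsilon_j=\frac\epsilon{4J\gamma_j},\quad n_j=\Big\lceil\frac{dK^2}{\epsilon_j}\Big\rceil.
\]
\item \reweight uses a small absolute constant $\kappa$ and
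\[
\lambda_0=\kappa\gamma,\quad H=C_2d\ln\frac d{\gamma\theta},\quad\sigma=\frac\theta{100H},\quad\phi=\frac{\lambda_0\sigma}4,\quad T_0=\Big\lceil\frac{11H}{\lambda_0\gamma}\Big\rceil,\quad\iota=\frac{\theta\sigma}{T_0}.
\]
The absolute constant $C_2$ is large enough that $H\ge1+d\ln(2/\iota)$. This is possible because $1/\iota=O(H^2/(\kappa\gamma^2\theta^2))$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Correctness.} Each pair $(r,T)=(2^{-i},2^jd)$ occurs in at most one call of \localize, and every call has $r>r_\epsilon$. The failure probabilities in Lemma~\ref{lem:loc} therefore sum to at most $\delta/d\le\delta/2$. Outside these failures, induction on the calls shows that $\|w-\ws\|\le r$ throughout. In mode $\sing$, Lemma~\ref{lem:slab} bounds the excess error by $\epsilon$. In mode $\rep$, the radius is halved only when it exceeds $\epsilon$. Thus $r\ge\epsilon/2$ at the end, and Lemma~\ref{lem:den} applies.

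\paragraph{Label complexity.} At most $1+\log_2\frac1{r_\epsilon}$ calls share a value of $T$. By Lemmas~\ref{lem:loc} and~\ref{lem:den}, the total number of queries is $\tO(T)$ for the final $T$, and the running time is $\poly(T,\frac1\epsilon,\frac1\delta)$. It remains to bound the values of $T$ at which a call can return $\fail$.

Each noise condition gives $\Gamma(p)\ge\min(1,Gp^\nu)$, up to constants and a power of $\ln\frac{2e}p$:
\begin{enumerate}
\item For Massart noise, take $G=1-2\eta$, $\nu=0$ and $\alpha=1$.
\item For Tsybakov noise, $\PP(g<t)\le At^{1/\nu}$ for $t\le1$, so take $G=A^{-\nu}$.
\item For geometric noise, Lemma~\ref{lem:slab} gives $\PP(|\ip{\ws}x|\le t)\le p$ for $t=p/(8U\ln\frac{2e}p)$. Hence $\Gamma(p)\ge\min(1,2Bt^\nu)$, and we take $G=B$.
\end{enumerate}
A call that returns $\fail$ has $r>\bar r(T)$. So Lemma~\ref{lem:loc} gives
\[
T/d\le K^{O(1)}\max\big(1,\ G^{-2}\bar r(T)^{-2\nu}\big).
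\]
Since $K$ is logarithmic in $T$, mode $\sing$ has $T=\tO(d+dG^{-2}\epsilon^{-2\nu})$. In mode $\rep$, we have $\bar r(T)^{-2\nu}=\epsilon^{-2\nu}(T/d)^{-\nu}$. As $\frac1{1+\nu}=\alpha$, this yields $T=\tO(d+dG^{-2\alpha}\epsilon^{-(2-2\alpha)})$. Substituting $G$ gives the first three rows. Finally, mode $\rep$ leaves the loop as soon as $T\ge d/\epsilon^2$, which gives the last row. \qed

\section{Guarantees of \localize: proof of Lemma~\ref{lem:loc}}

The matrix $\Sigma$ is positive definite, being a Schur complement of $W/W_{00}$. In steps (b) and (c), $1+\|m\|^2+\tr\Sigma=1/W_{00}\le8$. Hence $\|m\|\le3$, $\|\bar w\|\le4$ and $\|u-m\|\le4$. Put $p=LRb/24=\Theta(r/K^4)$.

\begin{claim}\label{cl:mass}
In step (c), $\PP(x\in Q)\ge p$.
\end{claim}
\begin{proof}
Draw $\zeta\sim\mathcal N(0,\Sigma)$ independently of $x$, and let $\mathcal E$ be the event that $|\ip vx|\le b$ and $|\ip\zeta x|\ge R\sqrt{\tau/32}$. We have $\EE\|\Pi\zeta\|^2>\tau$ and $\EE\|\Pi\zeta\|^4\le3(\EE\|\Pi\zeta\|^2)^2$. By the Paley--Zygmund inequality, $\|\Pi\zeta\|^2\ge\tau/2$ with probability at least $\frac1{12}$.

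Fix such a $\zeta$, and let $x_1,x_2$ be the coordinates of $x$ along $v$ and $\Pi\zeta$. Then $\ip\zeta x=\ip\zeta vx_1+\|\Pi\zeta\|x_2$. For each $x_1\in[-b,b]$, the values $x_2\in[-\frac R2,\frac R2]$ with $|\ip\zeta x|\ge\|\Pi\zeta\|R/4$ have total length at least $R/2$. These points lie in the disc of radius $R$, so $\PP(\mathcal E)\ge LRb/12=2p$.

For any fixed $x\notin Q$, the Gaussian tail bound gives $\PP(\mathcal E\mid x)\le2\exp(-\frac{R^2\tau}{64s})=2e^{-K}$. Thus $\PP(Q)\ge2p-2e^{-K}\ge p$.
\end{proof}

Let $\xi=(1,u)/\sqrt{1+\|u\|^2}$, and define the potential $\Phi=\ln\tr e^M-\xi^\top M\xi$. It is nonnegative and starts at $\ln(d+1)$. If $\|F\|_{\mathrm{op}}\le1$, then $e^F\preceq I+F+F^2$. The Golden--Thompson inequality $\tr e^{M+F}\le\tr(e^Me^F)$ then bounds the change of $\Phi$ in one step by
\begin{equation}\label{eq:pot}
\Delta\Phi\le\tr(WF)+\tr(WF^2)-\xi^\top F\xi.
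\end{equation}

\paragraph{Steps (a) and (b).} In step (a), $\Delta\Phi\le2W_{00}-\xi_0^2\le-\frac14$. In step (b), $\|E\|_{\mathrm{op}}^2=1+\|m\|^2\le8$, so $0\preceq F\preceq I$. Also $EWE^\top=W_{00}\Sigma$ and $\Pi(u-m)=\Pi\ws/r$. Therefore
\[
\Delta\Phi\le2\tr(WF)-\xi^\top F\xi\le\frac\tau4-\frac{\dist(v,\ws)^2}{16r^2}.
\]

\paragraph{Step (c).} Let $\mu=\ip{\bar w}x/r$, so that $|\mu|\le4b/r=\frac s{10K}$. Expanding $W$ gives $a=\mu/(\mu^2+x^\top\Sigma x)$, whence $|a|\le\frac1{10K}$.

Call $x$ \emph{typical} if $\|x\|_\infty\le K$ and $|\ip{u-m}x|\le4K$. Under $D_X$, this fails with probability at most $(d+1)e^{1-K}$. For typical $x\in Q$, we have $\|\tilde x\|\le|\mu|+4\|x\|\le5K\sqrt d$. Hence
\[
\|F\|_{\mathrm{op}}\le\lambda\|\tilde x\|(1+|a|\|\tilde x\|)\le\frac{1+\sqrt d/2}{2\sqrt T}\le1.
\]
The definition of $a$ gives $\tr(WF)=0$ and, by Cauchy--Schwarz, $|a|\,\|W^{1/2}\tilde x\|\le\|W^{1/2}e_0\|\le1$. So
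\[
\sqrt{\tr(WF^2)}=\|FW^{1/2}\|_{\mathrm{Frob}}\le\lambda\|\tilde x\|\big(\tfrac12+\tfrac12+|a|\,\|W^{1/2}\tilde x\|\big)\le\frac1{\sqrt T}.
\]
Put $z=\ip{\ws}x/r=\mu+\ip{u-m}x$ and
\[
Y=\mathbf 1\{x\text{ typical}\}\,\frac{yz(1-az)}{1+\|u\|^2}.
\]
For typical $x$ we have $\xi^\top F\xi=\lambda Y$, so \eqref{eq:pot} gives $\Delta\Phi\le\frac1T-\lambda Y$. We also have $|z|\le5K$ and $|az|\le\frac12$. Consequently $|Y|\le7.5K$ and $\EE[Y\mid x]\ge\frac14g(x)|z|\,\mathbf 1\{x\text{ typical}\}$.

Consider the examples that are atypical, or have $g(x)<\Gamma(p/4)$, or have $|\ip{\ws}x|\le\frac p{32UK}$. By Lemma~\ref{lem:slab}, their mass is at most $\frac p4+\frac p8+(d+2)e^{1-K}\le\frac p2$. By Claim~\ref{cl:mass}, they form at most half of $Q$. Hence, given the past,
\[
\EE Y\ge\psi:=\frac{p\,\Gamma(p/4)}{256UKr}=\Theta\Big(\frac{\Gamma(p/4)}{K^5}\Big).
\]

\paragraph{Summing the steps.} With probability $1-T(d+1)e^{1-K}/p$, all examples queried in the loop are typical. By the maximal Azuma--Hoeffding inequality, with probability $1-e^{-K}$, the first $t$ queries satisfy, for all $t\le T$,
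\[
\lambda\sum_{i\le t}Y_i\ge\lambda\psi t-15\lambda K\sqrt{TK/2}\ge\lambda\psi t-K.
\]
Assume both events. After $n_a$ steps (a), $n_b\le N$ steps (b) and $t\le T$ steps (c), the inequality $\Phi\ge0$ yields
\begin{equation}\label{eq:sum}
\frac{n_a}4+\frac1{16r^2}\sum_{j\le n_b}\dist(v_j,\ws)^2+\lambda\psi t\le\ln(d+1)+\frac{N\tau}4+1+K\le3K.
\end{equation}
All three terms on the left are nonnegative. The first shows that the loop has at most $12K+N+T$ steps. By the third, reaching $t=T$ forces $\psi\le30K^2\sqrt{d/T}$, which is the condition of item 2.

Suppose instead that $N$ vectors are recorded. Then \eqref{eq:sum} gives $\frac1N\sum_j\dist(v_j,\ws)^2\le48r^2\tau$. The top eigenvector $v$ minimizes $\sum_j\dist(v_j,v)^2$, so
\[
\dist(v,\ws)^2\le\frac2N\sum_j\big(\dist(v,v_j)^2+\dist(v_j,\ws)^2\big)\le192r^2\tau.
\]
Thus some $v^+\in\{\pm v\}$ satisfies $\|v^+-\ws\|\le20r\sqrt\tau=\frac{rR}{2K}\le\frac r2$.

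\paragraph{The sign test.} Let $Z^+$ be the statistic $Z$ computed with $v^+$. The region $\{|\ip vx|\ge R/2\}$ has mass at least $LR^2\ge p$. Within it, $h_{v^+}\ne h_{\ws}$ requires $|\ip{v^+-\ws}x|\ge R/2$, which has probability at most $e^{1-K}$. So $\EE Z^+\ge T(\frac12LR^2\Gamma(p/4)-2e^{1-K})$. By Hoeffding's inequality, with probability $1-e^{-K}$,
\[
Z^+\ge\EE Z^+-\sqrt{2TK}\ge\tfrac12LR^2\Gamma(p/4)T-2\sqrt{TK}.
\]
Then $-v^+$ is not returned, which proves item 1. The test returns $\fail$ only if $T\,\Gamma(p/4)^2\le64K/(LR^2)^2$, which completes item 2.

Finally, with probability $1-Te^{-K}$, each rejection sampling uses at most $\lceil K/p\rceil$ draws. By the choice of $K$, all failure probabilities above sum to at most $\frac{\delta r}{4T}$. \qed

\section{Guarantees of \denoise: proof of Lemma~\ref{lem:den}}

We have $\PP(\mathcal S)\le\bar p$, by Lemma~\ref{lem:slab} if $\|w\|=1$ and trivially if $r=1$. Also $1\le J\le K$ and $\sum_jn_j=\poly(d,K,\frac1\epsilon)$. Let $E_j=\{g\ge\gamma_j\}\cup\mathcal S^c$. By the choice of $K$, the following hold together with probability $1-\frac\delta2$.
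\begin{enumerate}
\item Every drawn example has $|\ip{w-\ws}x|\le Kr$, $\|x\|_\infty\le K$ and $|\ip{\ws}x|\ge e^{-K}$. This follows from the tail bound and Lemma~\ref{lem:slab}.
\item Every average at level $j$ differs from its mean by less than $\gamma_j/2$. By Hoeffding's inequality, each fails with probability at most $2e^{-K}$.
\item At most $2n_j\bar p+K$ examples of level $j$ lie in $\mathcal S$, by the Chernoff bound.
\item The examples of level $j$ meet every set $E_j\cap\{h_{w'}\ne h_{\ws}\}$, $w'\in\RR^d$, of mass more than $\epsilon_j$. These sets form a class of VC dimension at most $d$. For $\epsilon_j<1$, a sample of size $O(\frac1{\epsilon_j}(d\ln\frac2{\epsilon_j}+K))\le n_j$ therefore suffices with probability $1-e^{-K}$ \citep{BEHW89}.
\end{enumerate}
By items 1 and 2, all kept labels agree with $h_{\ws}$, and all examples of level $j$ in $E_j$ are kept. The Perceptron algorithm stops after at most $dK^2e^{2K}=\poly(T,\frac1\epsilon,\frac1\delta)$ updates. By item 4, its output disagrees with $h_{\ws}$ on mass at most $\epsilon_j$ within $E_j$.

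With $E_0=\emptyset$, we have $g\le2\gamma_j$ on $E_j\setminus E_{j-1}$. Every point outside $E_J$ lies in $\mathcal S$ and has $g<\gamma_J$. The excess error is thus at most
\[
\sum_{j=1}^J2\gamma_j\epsilon_j+\gamma_J\bar p\le\frac\epsilon2+\frac\epsilon2.
\]
Since $1/\gamma_j\le4\bar p/\epsilon$, item 3 bounds the number of queries by
\[
K^{O(1)}\sum_{j=1}^J\Big(\frac{d\bar p}{\epsilon\gamma_j}+\frac1{\gamma_j^2}\Big)\le K^{O(1)}\,d\,(r/\epsilon)^2=\tO(T).\qed
\]

\section{Proof of Theorem~\ref{thm:hard}}

\subsection{From LWE to a quadratic threshold}

Let $n$ be large, let $N=20n^4$, and fix ten primes in $[n^3,2n^3]$. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\ZZ$. Map a sample $(a,b)\in\ZZ_q^n\times\ZZ_q$, with entries in $\{0,\dots,q-1\}$, to a pair $(z,y)$ as follows.
\begin{enumerate}
\item Draw uniformly one of the primes $\ell$, a multiplier $k\in\{1,\dots,\ell-1\}$, and $u\in[0,1)^n$. Let $a'=\lfloor\ell(a+u)/q\rfloor$, coordinatewise.
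\item Draw $z$ uniformly from $\{z\in\{-N,\dots,N\}^n:kz\equiv a'\pmod\ell\}$.
\item Let $y=-1$ if $\|b/q\|_{\mathbb T}\le0.03$, and $y=+1$ otherwise.
\end{enumerate}

\begin{claim}\label{cl:lwe}
For a uniform sample, $y$ is independent of $z$ and $\PP(y=+1)>\frac12$. For an LWE sample with any fixed secret $\mathbf s$:
\begin{enumerate}
\item $y=-1$ whenever $\ip{\mathbf s}z=0$;
\item $\PP(y=-1\mid z)\le\frac13$ whenever $\ip{\mathbf s}z\ne0$;
\item $\PP(\ip{\mathbf s}z=0)\ge\zeta:=\frac1{3nN}$.
\end{enumerate}
\end{claim}
\begin{proof}
The uniform case is immediate, because $z$ is computed without $b$. In the LWE case, $|a_i/q-a_i'/\ell|\le\frac1q+\frac1\ell$ for each $i$, so
\begin{equation}\label{eq:phase}
\Big\|\frac bq-\frac{k\ip{\mathbf s}z}\ell\Big\|_{\mathbb T}\le0.01+\frac nq+\frac n\ell\le0.03.
\end{equation}
This proves item 1.

Given $(\ell,k)$, the vector $a'$ is uniform in $\ZZ_\ell^n$. The size of each residue class in $\{-N,\dots,N\}$ is within a factor $1\pm\frac1{20n}$ of $(2N+1)/\ell$. Thus, for every $z$ in the box,
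\begin{equation}\label{eq:flat}
0.95\le(2N+1)^n\,\PP(z\mid\ell,k)\le1.06.
\end{equation}
In particular, the posterior of $(\ell,k)$ given $z$ is at most $1.12$ times its prior.

Fix $z$ with $\ip{\mathbf s}z\ne0$. Since $|\ip{\mathbf s}z|\le nN<n^6$, at most one of the ten primes divides $\ip{\mathbf s}z$. For each other prime, $k\ip{\mathbf s}z$ is uniform over the nonzero residues under the prior. By \eqref{eq:phase}, $y=-1$ requires $\|k\ip{\mathbf s}z/\ell\|_{\mathbb T}\le0.06$. This event has prior probability at most $0.1+0.13$, and so posterior probability less than $\frac13$. This proves item 2.

For $z$ uniform in the box, $\ip{\mathbf s}z$ is a sum of independent symmetric unimodal integer variables. Hence $0$ is a mode among its at most $2nN+1$ values. Item 3 follows from \eqref{eq:flat}.
\end{proof}

\subsection{Embedding in a well-behaved distribution}

Let $d=n^2+2$ and $\sigma=\frac1{8d^2N^2}$. Let $\omega=n^{-j}$, for a constant integer $j$ chosen below. Define vectors in $\RR^{d-1}$ by
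\[
\varphi(z)=\frac{(1,\ z\otimes z)}{dN^2},\qquad v=\frac{(-\frac12,\ \mathbf s\otimes\mathbf s)}d.
\]
Then $\|v\|_1\le1$ and $\ip v{\varphi(z)}=8\sigma(\ip{\mathbf s}z^2-\frac12)$. Let $\ws$ be the normalization of $(1,\omega v)$. Put $\pi=\omega\sigma^2$ and $\gamma=2(2\omega)^\nu$; for large $n$ we have $\gamma\le\frac13$. To sample from $D$, draw $\xi=(\xi_0,\xi')$ uniformly from $[-1,1]^d$, and produce one of two types of example.
\begin{itemize}
\item \emph{Background}, with probability $1-\pi$. Let $x=\xi$. If $|x_0|>\omega$, let $y=\sign(x_0)$. Otherwise let $y=h_{\ws}(x)$ with probability $\frac{1+\gamma}2$.
\item \emph{Planted}, with probability $\pi$. Obtain $(z,y)$ from a fresh LWE sample, and let $x=(\omega\sigma\xi_0,\ \varphi(z)+\sigma\xi')$.
\end{itemize}

\begin{claim}\label{cl:valid}
$D_X$ is well-behaved with absolute constants, and $D$ satisfies both noise conditions of Theorem~\ref{thm:hard}. Moreover, $h_{\ws}$ is Bayes-optimal for each type separately.
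\end{claim}
\begin{proof}
The vector $\sqrt3\xi$ is isotropic and log-concave. So $\xi$ is $(2,L_0,R_0,U_0,\beta_0)$-well-behaved with absolute constants \citep{LV07}. Given $z$, a planted example is a translate of $\Lambda\xi$, where $\Lambda=\sigma\,\mathrm{diag}(\omega,1,\dots,1)$. Let $P\in\RR^{2\times d}$ have orthonormal rows. Then
\[
G:=P\Lambda^2P^\top=\sigma^2\big(I-(1-\omega^2)Pe_0e_0^\top P^\top\big)
\]
has determinant at least $\sigma^4\omega^2=\pi^2$. Also $P\Lambda=G^{1/2}P'$ for some $P'$ with orthonormal rows. Hence $P\Lambda\xi$ has density at most $U_0/\pi$. Planted examples have norm at most $1$. Therefore $D_X$ is $(2,L_0/2,R_0,2U_0,\max(\beta_0,1))$-well-behaved.

A background example has $|\ip v{\xi'}|\le1$, so its label equals $h_{\ws}(x)$ when $|x_0|>\omega$. A planted example has $|x_0|\le\omega$, and $\ip{(1,\omega v)}x/\omega$ is within $2\sigma$ of $\ip v{\varphi(z)}$. As $|\ip v{\varphi(z)}|\ge4\sigma$, it has $h_{\ws}(x)=-1$ exactly when $\ip{\mathbf s}z=0$. By Claim~\ref{cl:lwe}, its label is flipped with conditional probability at most $\frac13$. This proves the last assertion.

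It follows that $\eta(x)=0$ outside the slab $\{|x_0|\le\omega\}$, and $\frac12-\eta(x)\ge\gamma/2=(2\omega)^\nu$ inside it. Off the support, we set $\eta(x)=0$. Examples in the slab have $|\ip{\ws}x|\le2\omega$, which gives the geometric condition with $B=1$. The slab has mass at most $\omega+\pi\le2\omega$. So for $t<\frac12$, the probability $\PP(\frac12-\eta(x)\le t)$ is zero if $t<(2\omega)^\nu$, and at most $2\omega\le t^{1/\nu}$ otherwise. This is the Tsybakov condition with $A=1$.
\end{proof}

\subsection{The distinguisher}

Suppose a learner as in the theorem exists. Set $\epsilon=\pi\zeta/2$. Its label budget is $Q=d^C\epsilon^{-a_0}\le n^{C'}\omega^{-a_0}$, where $C'$ does not depend on $j$. Since $a_0<2\nu$, we can fix $j$ with $j(2\nu-a_0)>C'$. Then $Q\gamma^2\to0$, and the learner's running time is polynomial in $n$.

The distinguisher runs the learner, cut off at its time and query bounds. It builds planted examples from its own input samples, and supplies as many bits of each coordinate as the learner reads. The only labels that it cannot generate without $\mathbf s$ are those of background examples in the slab. It answers these queries with fair coins. If the learner outputs $h$, the distinguisher uses $O(\zeta^{-2})$ fresh planted examples to estimate
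\[
\Delta=\PP_{\mathrm{planted}}(y=-1)-\PP_{\mathrm{planted}}(h(x)\ne y)
\]
to within $\zeta/5$, with probability $0.99$. It accepts if the estimate is at least $\zeta/4$, and rejects in all other cases.

\paragraph{Uniform samples.} Planted labels are independent of $x$ and more likely to be $+1$. So $\Delta\le0$ for every $h$, and the acceptance probability is at most $0.01$.

\paragraph{LWE samples.} We compare the simulation with a true run on $D$. Condition on $\mathbf s$, the learner's coins, the stream of examples with their types, and all planted labels. These have the same law in both runs. What remains are the labels of background examples in the slab, of which at most $Q$ are revealed. For each one, the relative entropy of the true answer with respect to a fair coin is at most $\gamma^2$. By the chain rule and Pinsker's inequality, the two runs are within total variation distance $\sqrt{Q\gamma^2/2}=o(1)$.

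So with probability $\frac23-o(1)$, the output $h$ has excess error at most $\epsilon$ on $D$. By the last assertion of Claim~\ref{cl:valid}, its excess error on planted examples is then at most $\epsilon/\pi=\zeta/2$. By Claim~\ref{cl:lwe}, $h_{\ws}$ has $\Delta=\PP(\ip{\mathbf s}z=0)\ge\zeta$. Hence $h$ has $\Delta\ge\zeta/2$. The acceptance probability is at least $0.65$ for large $n$, which contradicts Assumption~\ref{as:lwe}. \qed

\section{Guarantees of \reweight}

\begin{proof}[Proof of Lemma~\ref{lem:rew}]
With probability $0.9$, all estimates are accurate. For the analysis, stop the run at the first inaccurate estimate, before any further query. Let $Z$ be the average of $e^f$ over the ball of radius $2$. Initially $Z=1$.

\paragraph{The queried example.} Let $\Pi=I-\hat c\hat c^\top$. In a round with a query, $v$ is an eigenvector of $\Pi S\Pi$ with eigenvalue above $\sigma^2$, so $\|\Pi x\|_S\ge\sigma|\ip vx|$. Also $S\preceq2\Cov_\pi\preceq8I$, so $\|\hat c\|_S\le3$. Every $x\in V(\hat c,v)$ therefore satisfies
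\begin{equation}\label{eq:wedge}
\|x\|_S\ge(\sigma-3\phi)|\ip vx|\ge\frac\sigma2|\ip vx|\ge\frac{\sigma\theta}2\|x\|,
\qquad|\ip cx|\le2\phi|\ip vx|\le\lambda_0\|x\|_S.
\end{equation}

\paragraph{Every query shrinks $Z$.} Fix $(x,y)$, and let $z=\ip wx/\|x\|_S$ with $w\sim\pi$. This variable is log-concave, its variance lies in $[\frac12,1]$, and $|\EE z|\le2\lambda_0$ by \eqref{eq:wedge}. By Lemma~\ref{lem:lc}, its density is at most $\sqrt2$, so $\EE|z|\ge\frac1{4\sqrt2}\ge\frac16$. The tail bound in that lemma gives $\EE[z^2e^{|z|/2}]\le C_3$ for an absolute constant $C_3$. Using $e^t\le1+t+\frac12t^2e^{|t|}$, we find that the update multiplies $Z$ by
\[
\EE\,e^{\lambda_0(yz-\gamma|z|)}\le1+2\lambda_0^2-\frac{\lambda_0\gamma}6+2C_3\lambda_0^2\le1-\frac{\lambda_0\gamma}{10},
\]
provided that $\kappa\le\frac1{30(1+C_3)}$. After $t$ queries, $Z\le e^{-t\lambda_0\gamma/10}$.

\paragraph{Termination.} By \eqref{eq:wedge}, each term added to $f$ is $\frac1{\sigma\theta}$-Lipschitz, so $f$ is $\frac1\iota$-Lipschitz. Let $\mathcal B_w$ be the ball of radius $\iota$ around $w$. For $\|w\|\le1$,
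\begin{equation}\label{eq:ball}
Z\cdot\pi(\mathcal B_w)\ge e^{f(w)-1}(\iota/2)^d\ge e^{f(w)-H}.
\end{equation}
Since $f(0)=0$, this gives $Z\ge e^{-H}$, and hence $t\le\frac{10H}{\lambda_0\gamma}<T_0$. A run with accurate estimates therefore returns from inside the loop.

\paragraph{Correctness.} Since $Z\le1$, \eqref{eq:ball} shows that $H-f(\ws)\ge0$ at all times. The Massart condition gives $\EE[y\ip{\ws}x\mid x]\ge\gamma|\ip{\ws}x|$. So $H-f(\ws)$ is a nonnegative supermartingale that starts at $H$. By Markov's inequality, its final value is at most $10H$ with probability $0.9$. In that case \eqref{eq:ball} gives $\pi(\mathcal B_{\ws})\ge e^{-10H}$.

Assume this event and that all estimates are accurate. Let $u$ be any unit vector orthogonal to the output $\hat c$. Under $\pi$, the standard deviation of $\ip uw$ is at most $\|u\|_S\le\sigma$. By Lemma~\ref{lem:lc}, the set $\{|\ip u{w-c_\pi}|>(10H+2)\sigma\}$ has mass less than $e^{-10H}$, so it does not contain $\mathcal B_{\ws}$. Hence
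\[
|\ip u{\ws}|=|\ip u{\ws-c}|\le\iota+(10H+2)\sigma+\lambda_0\sigma\le14H\sigma\le\theta/7.
\]
The maximum of the left side over $u$ is $\dist(\hat c,\ws)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Run \reweight independently $O(\ln\frac1\delta)$ times. With probability $1-\frac\delta2$, more than half of the outputs are within $\theta/7$ of $\ws$ in $\dist$. Choose an output $w$ that is within $2\theta/7$ of more than half of the outputs. Then $\dist(w,\ws)\le3\theta/7$, so some $w^+\in\{\pm w\}$ has $\|w^+-\ws\|<\theta$.

The region $\{x\ne0:|\ip wx|\ge\theta\|x\|\}$ contains a wedge, and $h_{w^+}=h_{\ws}$ on it. A majority vote over $O(\gamma^{-2}\ln\frac1\delta)$ labeled examples from this region identifies $w^+$ with probability $1-\frac\delta2$. Each rejection sampling takes at most $1/p_\theta$ draws in expectation. Each estimate is computed within the time bound of Lemma~\ref{lem:lc} for $G=1/\iota$.
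\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:core} and of \eqref{eq:wb}]
Integrating over the disc gives $\Lambda^2\ge LR^4$, so $\chi\ge\frac d{\gamma\rho}$. Take $\theta=c/\chi^2$ for a small absolute constant $c$; then $\theta\le\rho$. The wedge $V(w,v)$ contains every $x$ with
\[
\frac R4\le|\ip vx|\le\frac R2,\qquad|\ip wx|\le\frac{\phi R}4,\qquad\|x\|\le\frac R{4\theta}.
\]
The density bound and Markov's inequality, both for $\mu$, give
\[
p_\theta\ge\frac{LR^2\phi}4-\frac{16\theta^2\Lambda^2}{R^2}\ge\frac{LR^2\phi}8.
\]
The last step holds for small $c$, because $\frac{\theta^2\Lambda^2}{\phi LR^4}=O(\frac{\theta H\Lambda^2}{\gamma LR^4})=O(\frac c\chi\ln\frac\chi c)$. Now apply Theorem~\ref{thm:massart}. Its output can disagree with $h_{\ws}$ only where $|\ip{\ws}x|<\rho\|x\|$, so its excess error is at most $\epsilon$.

For a well-behaved $D_X$, take $\mu=D_X$ and $\Lambda^2=2ed$. Let $k=\ln\frac{2e(d+1)}\epsilon$ and $\rho=\epsilon/(8Uk^2\sqrt d)$. Since $\PP(\|x\|>k\sqrt d)\le de^{1-k}$, Lemma~\ref{lem:slab} gives
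\[
\PP(|\ip{\ws}x|<\rho\|x\|)\le(d+1)e^{1-k}+4Uk^2\sqrt d\,\rho=\epsilon.
\]
Substituting $\Lambda$ and $\rho$ into $\chi$ yields \eqref{eq:wb}.
\end{proof}

\section{Auxiliary lemmas}

The first lemma is a variant of estimates in \citet{ZL21}.

\begin{lemma}\label{lem:slab}
Let $D_X$ be well-behaved with $\beta=1$. For unit $w$ and $t,k>0$, we have $\PP(|\ip wx|\le t)\le4Ukt+e^{1-k}$. If $\|w-\ws\|\le r_\epsilon$, then $\PP(h_w\ne h_{\ws})\le\epsilon$.
\end{lemma}
\begin{proof}
Take a unit $v\perp w$. The rectangle $\{|\ip wx|\le t,\ |\ip vx|\le k\}$ has mass at most $4Ukt$, and $\PP(|\ip vx|>k)\le e^{1-k}$. For the second claim, let $k=\ln\frac{4e}\epsilon$. Disagreement implies $|\ip{\ws}x|\le kr_\epsilon$ or $|\ip{w-\ws}x|\ge kr_\epsilon$. These events have total probability at most $4Uk^2r_\epsilon+2e^{1-k}=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:lc}
\begin{enumerate}
\item Marginals of log-concave densities are log-concave. A real log-concave variable $z$ with standard deviation $\varsigma$ has density at most $1/\varsigma$, and $\PP(|z-\EE z|>k\varsigma)\le e^{1-k}$ for all $k>0$.
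\item Let $f$ be a concave $G$-Lipschitz function on the ball of radius $2$ in $\RR^d$, given by an evaluation oracle, and let $\pi\propto e^f$. One can sample within total variation distance $\delta'$ of $\pi$ in time $\poly(d,G,\frac1{\delta'})$.
\item For such $\pi$, an estimate that is accurate with probability $1-\delta'$ can be computed in time $\poly(d,G,\frac1{\lambda_0},\frac1{\delta'})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is from \citet{LV07}, and item 2 is from \citet{AK91} and \citet{LV07}. For item 3, analyze the samples in coordinates where $\pi$ is isotropic. By item 1, each coordinate has bounded fourth moment. Apply Chebyshev's inequality to each entry of the empirical mean $c$ and the empirical covariance $S'$. With $\poly(d,\frac1{\lambda_0},\frac1{\delta'})$ samples, we get $\|c-c_\pi\|_{\Cov_\pi^{-1}}\le\lambda_0$ and $\frac34\Cov_\pi\preceq S'\preceq\frac54\Cov_\pi$ with probability $1-\delta'/2$. Then $(c,\frac43S')$ is accurate. By item 2, the samples can be generated within total variation distance $\delta'/2$ overall.
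\end{proof}

\end{document}
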